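\documentclass[pre,onecolumn,showkeys]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}

\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}

\newcommand{\Abet}{\mathcal{A}}
\newcommand{\hmu}{h_\mu}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Drz}{\mathcal{D}}
\newcommand{\FPhi}{\widehat{\Phi}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\trdeg}{trdeg}

\begin{document}

\title{The Price of Exact Complexity:\\
Sizes of Logarithmic Entropy Formulas for Hidden Markov Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The myopic entropy rates of a stationary process generated by a finite hidden
Markov model can be written exactly as sums over its causal states. We ask
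whether much shorter formulas exist. The formulas considered are linear
combinations of logarithms of rational expressions in finitely many real
constants, and their size counts the degrees and digits of the logarithms'
arguments. We show that the least size needed for the rates up to length $L$ is
polynomially equivalent, up to powers of $L$ and a linear rescaling of $L$, to
the number of causal states, transient ones included, reached within $L$
observations. This is unconditional when the model's probabilities and the
constants are algebraic. For arbitrary real values, it is unconditional for
formulas that follow from the rule $\log xy=\log x+\log y$, and it holds without
that restriction if Schanuel's conjecture is true. In each of these settings,
formulas of polynomial size exist exactly when the number of causal states grows
polynomially, and exponential size is needed for every non-IID process whose
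labeled transition matrices are primitive and invertible. The proof rests on a
lower bound for the number of primes dividing the inner products of two families
of nonnegative vectors.
\end{abstract}

\keywords{hidden Markov model, entropy rate, causal state, mixed-state
presentation, formula size, Drazin inverse, linear forms in logarithms}

\maketitle
\tableofcontents

\vspace{.3in}
{\bf
Spectral methods give the entropy convergence of a hidden process in closed form
when an observer of it has finitely many states of knowledge. Typically the
observer has exponentially many, and one hopes that the resulting sums simplify.
For models with rational or algebraic probabilities, we prove that any exact
expression as a sum of logarithms with algebraic data then remains exponentially
large. Adding measurement noise to the Even Process is enough to produce this
behavior.
}

\section{Introduction}

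A hidden Markov model (HMM) is specified by a few small matrices, and many
properties of its output are just as easy to write down. Correlation functions
are matrix elements of powers of the transition matrix. Power spectra are matrix
elements of its resolvent. The uncertainty $\hmu(L)$ in the next symbol after
$L-1$ observations, called the \emph{myopic entropy rate}, has been more
difficult. Its definition sums over exponentially many words, with a logarithm
for each. When does that sum have a short exact form?

Riechers and Crutchfield \cite{RC2}, building on Refs.~\cite{CER,RC1}, showed
how to find one. They group words according to the distribution over hidden
states that each induces. These distributions, introduced by Blackwell
\cite{Blackwell}, are the states of the mixed-state presentation (MSP). When the
MSP is finite, the spectral decomposition of its transition matrix gives
$\hmu(L)$ for all $L$, and with it the excess entropy and its frequency spectrum.
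Reference~\cite{RC2} ends by naming infinite-state processes as the next target.

Infinite sets of predictive states already arise from generic two-state HMMs.
Later work developed convergent methods to estimate the entropy rate and the
dimension of such a state set \cite{JC1,JC2}. Exact entropy rates are also known
for special families \cite{Alla}. It is commonly said, following Blackwell, that
the general case has no closed form. However, an abundance of mixed states shows
only that one particular calculation is long. The R\'enyi block entropies of
integer order two or more are also defined by sums over all words, and yet for
every HMM they reduce to a single logarithm of a matrix element \cite{BrSk}. To
our knowledge, no lower bound has been published on the size of exact formulas
in the Shannon case.

Here we determine that size, up to a polynomial, for sums of logarithms. It is
governed by the number of causal states reached by words of bounded length.
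Theorem~\ref{the:Main} gives the statement. It is unconditional for algebraic
data, and also for arbitrary real data if the formula follows from the
functional equation of the logarithm. The remaining case assumes Schanuel's
conjecture.

The obstruction is arithmetic. With finitely many exceptions, a prime that
divides a word probability cannot cancel from the block entropy, since all of
its contributions have the same sign. A formula must therefore contain every such
prime, and the task is to prove that many causal states force many primes.

The closest earlier result is due to Bell and Smertnig \cite{BS}. They proved
that a weighted automaton whose values involve only finitely many primes is
equivalent to an unambiguous one. We need a quantitative statement about a growing
set of primes. The unit equations behind their proof give bounds of logarithmic
strength in such problems. For example, they show that the sums $a+b$ formed from
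two sets of $n$ positive integers involve at least a constant times $\log n$
primes \cite{GST}. Theorem~\ref{the:Primes} gives a power of $n$, in any
dimension, at the cost of a dependence on the number of digits. Its first step
compares the integrality of a determinant with its small size, an idea taken from
elementary prime number theory \cite{Nair} and from the counting of integer
points \cite{BP}.

Section~\ref{sec:Formulas} defines formula size and states the main result.
Section~\ref{sec:Factor} bounds the number of causal states by the number of
classes needed to factor past from future. Section~\ref{sec:Primes} bounds the
latter by a count of primes, and \S\ref{sec:Lower} connects that count to
formulas. Section~\ref{sec:Examples} exhibits polynomial, exponential, and
intermediate sizes. Appendix~\ref{app:Special} supplies the step that handles
transcendental parameters.

\section{Causal States and Exact Formulas}
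\label{sec:Formulas}

\subsection{Processes and predictive states}

An HMM with $d$ states over a finite alphabet $\Abet$ consists of nonnegative
$d\times d$ matrices $T^{(x)}$, $x\in\Abet$, whose sum $T$ is row-stochastic, and
a probability vector with $\bra{\pi}T=\bra{\pi}$. For a word $w=x_1\cdots x_\ell$
put $T^{(w)}=T^{(x_1)}\cdots T^{(x_\ell)}$. The HMM generates the stationary
process:
\begin{align*}
\Pr(w)=\bra{\pi}T^{(w)}\ket{\one}~.
\end{align*}
We assume neither ergodicity nor unifilarity. The block entropy and myopic
entropy rate are:
\begin{align*}
H(\ell)=-\sum_{|w|=\ell}\Pr(w)\log_2\Pr(w)
\quad\text{and}\quad
\hmu(\ell)=H(\ell)-H(\ell-1)~.
\end{align*}
Words of probability zero are omitted from all such sums.

The \emph{causal state} of a word $w$ with $\Pr(w)>0$ is the conditional
distribution $v\mapsto\Pr(wv)/\Pr(w)$ over futures. Let $N(L)$ be the number of
distinct causal states of words with $|w|\le L$. Transient states are included.
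So, $N(L)$ counts the MSP's states within $L$ steps of its start state, after
those that make identical predictions are merged. It depends only on the process.

\subsection{Formula size}

Fix a finite tuple $\theta$ of real constants that contains the entries of $\pi$
and of every $T^{(x)}$. It may contain any others that a formula is to use, such
as the real and imaginary parts of eigenvalues. Let $K=\Q(\theta)$, and let
$K_{>0}$ be the multiplicative group of its positive elements.

\begin{Def}
The \emph{weight} of $y\in K$ is the least integer $s\ge1$ such that
$y=U(\theta)/V(\theta)$ for integer polynomials $U$ and $V$ of degree at most
$s$, each with coefficients whose absolute values sum to at most $2^s$.
A \emph{formula up to length $L$} is a list of true identities:
\begin{align}
\hmu(\ell)=\sum_{i=1}^k a_{\ell i}\log_2 y_i~,\qquad 1\le\ell\le L~,
\label{eq:Formula}
\end{align}
with $a_{\ell i}\in K$ and $y_i\in K_{>0}$. Its \emph{size} is the sum of the
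weights of the $y_i$. The least such size is $\Phi(L)$.
\end{Def}

This accounting favors the formula. The coefficients are free of charge, a
constant term is supplied by $y_i=2$, and a different formula may be chosen for
each $L$. An arithmetic expression with $s$ occurrences of $1$ and the constants
has weight at most $s$. Powers $\theta_j^{\ell}$, binomial coefficients
$\binom{\ell}{j}$, and entries of products of $\ell$ matrices from a fixed finite
list all have weight $O(\ell)$. Thus, a closed form with a fixed number of nested
sums, each over polynomially many logarithms of such quantities, has polynomial
size. The expansions that Ref.~\cite{RC2} obtains from finite MSPs have bounded
size.

Formulas are normally derived using only field operations and the rule
$\log yy'=\log y+\log y'$. To make this precise, consider the $K$-vector space
$K\otimes_{\Z}K_{>0}$. It is spanned by symbols $[y]$, subject only to
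$[yy']=[y]+[y']$. For a subgroup $\Gamma\subset K_{>0}$, the span of its symbols
is the subspace $K\otimes_\Z\Gamma$. Put:
\begin{align*}
\widehat H(\ell)=-\sum_{|w|=\ell}\Pr(w)\,[\Pr(w)]
\quad\text{and}\quad
\widehat h(\ell)=\widehat H(\ell)-\widehat H(\ell-1)~.
\end{align*}

\begin{Def}
The formula in Eq.~\eqref{eq:Formula} is \emph{formal} if
$\widehat h(\ell)=\sum_i a_{\ell i}[y_i]$ for $1\le\ell\le L$. The least size of
a formal formula is $\FPhi(L)$.
\end{Def}

Replacing $[y]$ by $\log_2y$ turns a formal identity into a true one. Hence
$\Phi\le\FPhi$. Both functions are nondecreasing.

\subsection{Size versus state count}

Throughout, $C$ denotes a positive integer that may increase from line to line.
Unless we say otherwise, it depends only on the HMM and on $\theta$.

\begin{The}
\label{the:Main}
For every HMM and every choice of $\theta$, there is a $C$ such that for all
$L\ge1$:
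\begin{align}
N\bigl(\lfloor L/C\rfloor\bigr)^{1/C}-2L\;\le\;\FPhi(L)\;\le\;C\,L\,N(L)~.
\label{eq:Main}
\end{align}
The same bounds hold for $\Phi(L)$ in either of two cases:
\begin{enumerate}
\item[(i)] All entries of $\theta$ are algebraic.
\item[(ii)] Schanuel's conjecture is true.
\end{enumerate}
In case (ii), the lower bound also holds for the total weight of any list
$y_1,\dots,y_k\in K_{>0}$ such that $\hmu(1),\dots,\hmu(L)$ are algebraic over
$K(\ln2,\ln y_1,\dots,\ln y_k)$.
\end{The}

In particular, in each of these settings formulas of polynomial size exist if and
only if $N(L)$ is bounded by a polynomial. The last assertion says that, in case
(ii), products, quotients, and roots of logarithms give no escape from the bound.

The theorem concerns the curve up to length $L$. Formulas for individual lengths
can be concatenated, though. So, some single rate $\hmu(\ell)$ with $\ell\le L$
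needs at least a fraction $1/L$ of the total size.

The upper bound is the mixed-state calculation of Refs.~\cite{CER,RC2}. Since
$[\Pr(wx)]=[\Pr(w)]+[\Pr(x|w)]$:
\begin{align*}
\widehat h(\ell)=-\sum_{|w|=\ell-1}\,\sum_{x\in\Abet}\Pr(wx)\,[\Pr(x|w)]~.
\end{align*}
The argument $\Pr(x|w)$ depends only on $x$ and the causal state of $w$. Its
weight is $O(\ell)$, because $\Pr(w)$ is a sum of $d^{|w|+1}$ monomials of degree
$|w|+1$ in $\theta$. Collecting equal arguments gives $\FPhi(L)\le CLN(L)$. The
collected coefficients also have weight $O(L)$. Even when written out in full,
then, this formula needs only $N(L)$ times a polynomial in $L$ symbols.

\subsection{True versus formal identities}

Cases (i) and (ii) reduce to Eq.~\eqref{eq:Main}. For the first we use Baker's
theorem \cite{Baker}: logarithms of algebraic numbers that are linearly
independent over $\Q$ are linearly independent over the algebraic numbers. Every
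element of $K\otimes_\Z K_{>0}$ can be written as $\sum_jc_j[\gamma_j]$ with
multiplicatively independent $\gamma_j$. If $\theta$ is algebraic and
$\sum_jc_j\ln\gamma_j=0$, then every $c_j$ vanishes. Thus, every formula is
formal and $\Phi=\FPhi$.

Schanuel's conjecture states that if $z_1,\dots,z_r\in\mathbb{C}$ are linearly
independent over $\Q$, then $\Q(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has
transcendence degree at least $r$. A proof with a Lean formalization was
announced in December 2026; see Ref.~\cite[Remark 1]{Lawton}. As far as we know
it has not been refereed, and we keep the statement as a hypothesis.

Assume it. Following the use of predimensions in exponential fields
\cite{Zilber}, assign to each finitely generated $\Gamma\subset K_{>0}$ the
integer:
\begin{align*}
\delta(\Gamma)=\rank\Gamma-\trdeg_K K(\ln\Gamma)~.
\end{align*}
Adjoining a generator either leaves both terms unchanged, or raises the rank by
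one and the transcendence degree by at most one. So, $\delta$ is nondecreasing.
Schanuel's conjecture, applied to the logarithms of a basis of $\Gamma$, gives
$\delta(\Gamma)\le\trdeg_\Q K$. Fix a group $\Gamma_0$ containing $2$ at which
$\delta$ is maximal.

Let $y_1,\dots,y_k$ be as in the last assertion of Theorem~\ref{the:Main}. This
includes the arguments of any formula. Let $\Gamma_1$ be generated by $\Gamma_0$
and the $y_i$, so that $\delta(\Gamma_1)$ is also maximal. For $\ell\le L$ write:
\begin{align*}
\widehat h(\ell)=\xi+\sum_{j=1}^m c_j[\gamma_j]~,
\end{align*}
where $\xi\in K\otimes_\Z\Gamma_1$ and adjoining the $\gamma_j$ raises the rank
of $\Gamma_1$ by $m$. By maximality, the $\ln\gamma_j$ are algebraically
independent over $K(\ln\Gamma_1)$. By hypothesis, $\sum_jc_j\ln\gamma_j$ is
algebraic over that field. Hence all $c_j$ vanish.

There is therefore a formal formula whose arguments are the $y_i$ and a fixed set
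of generators of $\Gamma_0$. So, $\FPhi(L)$ exceeds the total weight of the $y_i$
by at most a constant. Increasing $C$ absorbs this constant.

It remains to prove the lower bound in Eq.~\eqref{eq:Main}. No further
transcendence theory is needed.

\section{Factoring Past from Future}
\label{sec:Factor}

Causal states classify pasts so that, within a class, word probabilities factor
into a function of the past and a function of the future. We first allow the
classification to consult the future as well.

\begin{Def}
The \emph{factorization number} $\kappa(L)$ is the least number of colors that
can be assigned to the pairs $(u,v)$ of words of length at most $L$ so that any
two pairs $(u,v)$ and $(u',v')$ of the same color satisfy:
\begin{align}
\Pr(uv)\Pr(u'v')=\Pr(uv')\Pr(u'v)~.
\label{eq:Minor}
\end{align}
\end{Def}

Coloring by the causal state of $u$, with an extra color for $\Pr(u)=0$, gives
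$\kappa(L)\le N(L)+1$. This section proves a converse.

\begin{Prop}
\label{prop:Factor}
For all $L\ge1$, $N(L)\le\bigl(2\kappa(3d^4L)\bigr)^C$, where $C$ depends only on
$d$ and $|\Abet|$.
\end{Prop}

The corresponding statement fails for general weighted automata, as
Ref.~\cite[Example 3.8]{BS} shows. Our proof uses both stationarity and
nonnegativity.

\subsection{Minimal realization}

Restrict the $T^{(x)}$ to the span of the rows $\bra{\pi}T^{(w)}$. Then divide by
the subspace of rows that annihilate every column $T^{(w)}\ket{\one}$. This gives
real matrices $A^{(x)}$ of some size $n\le d$ and vectors with
$\Pr(w)=\bra{a}A^{(w)}\ket{b}$. The rows $\bra{a}A^{(u)}$ span the whole space,
as do the columns $A^{(v)}\ket{b}$. Stationarity and normalization become:
\begin{align}
\bra{a}\sum_xA^{(x)}=\bra{a}
\quad\text{and}\quad
\sum_xA^{(x)}\ket{b}=\ket{b}~.
\label{eq:Stationary}
\end{align}

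The span of the rows with $|u|\le j$ grows strictly with $j$ until it is
everything, so $j=d$ suffices. By Eq.~\eqref{eq:Stationary}, each of these rows is
a sum of rows with $|u|=d$. The same holds for columns. Hence an $n\times n$
matrix $X$ is determined by the numbers:
\begin{align*}
f_{uv}(X)=\bra{a}A^{(u)}XA^{(v)}\ket{b}~,\qquad |u|=|v|=d~.
\end{align*}
Moreover, for every $X$:
\begin{align}
f(X)\equiv\bra{a}X\ket{b}=\sum_{|u|=|v|=d}f_{uv}(X)~.
\label{eq:SumRule}
\end{align}

The \emph{class} of a nonzero matrix is the set of its nonzero scalar multiples.
Let $S(L)$ count the classes of the nonzero $A^{(w)}$ with $|w|\le L$. The class
of $A^{(w)}$ determines the causal state of $w$, so $N(L)\le S(L)$.

Call $X\ne0$ a \emph{group matrix} if $\rank X^2=\rank X$. Equivalently, its zero
eigenvalue, if any, has index one. The group matrices with a given row space and
a given column space form a group under multiplication. The inverse of $Y$ in
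this group is its Drazin inverse $Y^\Drz$, and the identity is $YY^\Drz$. Let
$G(L)$ be the largest number of classes of matrices $A^{(w)}$, $|w|\le L$, lying
in any one such group. The empty word shows that $G(L)\ge1$.

\subsection{Reduction to groups}

The first step descends through the possible ranks. It adapts the method used for
finite matrix semigroups in Refs.~\cite{MZ,Bumpus}, including the latter's use of
exterior powers.

\begin{Lem}
\label{lem:Groups}
$S(L)\le(2G(L))^C$, where $C$ depends only on $d$ and $|\Abet|$.
\end{Lem}

\begin{proof}
Fix $L$ and write $G=G(L)$. The rank of a word $w$ means that of $A^{(w)}$. Let
$S_k$ count the classes in $S(L)$ of rank at least $k$. The invertible matrices
form one group, so $S_n\le G$.

Let $w$ have length at most $L$ and rank $k$, with $1\le k<n$. Repeatedly remove
the shortest prefix of rank at most $k$. This gives $w=w_1\cdots w_mw'$, where
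$m\ge1$ and $w'$, possibly empty, has rank greater than $k$. Every factor of $w$
has rank at least $k$. So, every $w_i\cdots w_j$ has rank exactly $k$. Each $w_i$
is a word of rank greater than $k$ followed by a letter, which leaves at most
$\sigma=|\Abet|S_{k+1}$ possibilities for its class.

The exterior power $\wedge^kA^{(w_i)}$ has rank one. Write it as
$\ket{\rho_i}\bra{\lambda_i}$. Since $w$ has rank $k$:
\begin{align*}
\braket{\lambda_i|\rho_{i+1}}\ne0\qquad(1\le i<m)~.
\end{align*}
The matrix of $w_i\cdots w_j$ has the column space of $A^{(w_i)}$ and the row
space of $A^{(w_j)}$. Its $k$th exterior power is a nonzero multiple of
$\ket{\rho_i}\bra{\lambda_j}$. It is therefore a group matrix exactly when
$\braket{\lambda_j|\rho_i}\ne0$.

Cut $1,\dots,m$ into consecutive segments $[i_t,j_t]$, starting from $i_1=1$.
Let $j_t$ be the largest $j\ge i_t$ with $\braket{\lambda_j|\rho_{i_t}}\ne0$, or
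let $j_t=i_t$ if there is none. Then put $i_{t+1}=j_t+1$. For even $t$ and $t'$,
the number:
\begin{align*}
\braket{\lambda_{j_{t'-1}}|\rho_{i_t}}
\end{align*}
is nonzero if $t'=t$, since the two indices are consecutive. It is zero if $t'>t$,
since then $j_{t'-1}>j_t$. The vectors $\ket{\rho_{i_t}}$ with even $t$ are
consequently independent. They lie in a space of dimension $\binom nk\le2^d$, so
there are at most $2^{d+1}+1$ segments.

Each segment is a single $w_i$ or gives a group matrix. In the second case, its
group is fixed by the classes of its first and last pieces. A segment thus has at
most $\sigma+\sigma^2G$ possible classes, and:
\begin{align*}
S_k\le S_{k+1}+S_{k+1}\,(1+\sigma+\sigma^2G)^{2^{d+1}+1}~.
\end{align*}
Applying this at most $d-1$ times bounds $S_1=S(L)$ as claimed.
\end{proof}

\subsection{Stationarity and the Drazin inverse}

The second step separates the members of a single group. To do so, we extend
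Eq.~\eqref{eq:Minor} from word matrices to their Drazin inverses.

\begin{Lem}
\label{lem:Drazin}
For $L\ge1$, $G(L)\le\kappa(3d^4L)^{c}$, where $c=(|\Abet|^{2d}+1)\,d^4$.
\end{Lem}

\begin{proof}
Let $w_1,\dots,w_g$ have length at most $L$, with matrices that lie in one group
and are pairwise nonproportional. Let $E$ be the span of the matrices
$A^{(z)}\otimes A^{(z)}$, where $z$ is a concatenation of one or more of the
$w_i$. Then $E$ is closed under multiplication and $\dim E\le d^4$. The span
obtained with at most $j$ factors grows strictly with $j$ until it equals $E$.
Hence $E$ has a basis indexed by a set $\mathcal Z$ of at most $d^4$ words, each
of length at most $d^4L$.

Take an optimal coloring for $\kappa(3d^4L)$. For each $i$, record the colors of
all the pairs:
\begin{align*}
(u\,w_i\,z,\;w_i\,v)~,
\end{align*}
where $z\in\mathcal Z$ and the words $u$ and $v$ are both empty or both of length
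$d$. A record has at most $c$ entries. It suffices to show that different indices
have different records.

Suppose that $i$ and $j$ have the same record. Put $X=A^{(w_i)}$ and
$Y=A^{(w_j)}$, and let $\varphi$ be $f$ or any of the $f_{uv}$.
Equation~\eqref{eq:Minor} gives:
\begin{align}
\varphi(XZX)\,\varphi(YZY)=\varphi(XZY)\,\varphi(YZX)
\label{eq:Quadratic}
\end{align}
for $Z=A^{(z)}$, $z\in\mathcal Z$. Both sides are linear functions of $Z\otimes Z$.
So, Eq.~\eqref{eq:Quadratic} holds whenever $Z\otimes Z\in E$.

The Drazin inverse of a group matrix is a polynomial in that matrix with no
constant term. Applied to $Y\otimes Y$, this shows that
$Y^\Drz\otimes Y^\Drz\in E$. We may therefore take $Z=Y^\Drz(XY^\Drz)^m$ for any
$m\ge0$. Setting $\varphi_m=\varphi\bigl((XY^\Drz)^mY\bigr)$, we find:
\begin{align}
\varphi_{m+2}\,\varphi_m=\varphi_{m+1}^2~.
\label{eq:Geometric}
\end{align}
The first three terms of this sequence are $\varphi(Y)$, $\varphi(X)$, and
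$\varphi(XY^\Drz X)$.

Let $y_{uv}=f_{uv}(Y)$ and $x_{uv}=f_{uv}(X)$, with sums $y=f(Y)$ and $x=f(X)$.
The $y_{uv}$ are probabilities, and $y>0$ because $Y\ne0$. If $y_{uv}=0$, then
Eq.~\eqref{eq:Geometric} with $m=0$ and $m=1$ shows that $x_{uv}=0$ and
$f_{uv}(XY^\Drz X)=0$. Otherwise $f_{uv}(XY^\Drz X)=x_{uv}^2/y_{uv}$. Now apply
Eq.~\eqref{eq:SumRule} to $XY^\Drz X$:
\begin{align*}
\frac{x^2}{y}=\sum_{y_{uv}>0}\frac{x_{uv}^2}{y_{uv}}~.
\end{align*}
Equivalently:
\begin{align*}
\sum_{y_{uv}>0}y_{uv}\Bigl(\frac{x_{uv}}{y_{uv}}-\frac xy\Bigr)^2=0~.
\end{align*}
Thus $f_{uv}(X)=(x/y)f_{uv}(Y)$ for all $u$ and $v$. This means that $X=(x/y)Y$,
and so $i=j$.
\end{proof}

Lemmas~\ref{lem:Groups} and~\ref{lem:Drazin}, together with $N\le S$, prove
Prop.~\ref{prop:Factor}.

They also constrain irreversibility. The class of $A^{(w)}$ determines the
conditional distribution over the pasts that precede $w$. So, the state count
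$N^-(L)$ of the time-reversed process is at most $S(L)$, and:
\begin{align*}
N^-(L)\le\bigl(2N(3d^4L)\bigr)^C
\end{align*}
for every HMM. A process can have finitely many \emph{recurrent} causal states in
one direction and infinitely many in the other \cite{Ellison}. Once transient
states are counted, the two directions are polynomially related.

\section{Primes in Nonnegative Matrices of Low Rank}
\label{sec:Primes}

The array $\Pr(uv)$ consists of inner products between two families of
nonnegative vectors of dimension $d$. We now show that if such an array involves
few primes, its index set splits into few blocks of rank at most one. This section
does not refer to a process.

\begin{The}
\label{the:Primes}
Let $F\subset\R$ be a number field of degree $e$, and let $B,\Omega\ge2$. For $i$
in a finite set $I$, let $\alpha_i,\beta_i\in F^d$ have coordinates that are
nonnegative algebraic integers, all of whose conjugates have modulus at most
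$2^B$. Put $M_{ij}=\braket{\alpha_i|\beta_j}$. Suppose that at most $\Omega$
rational primes divide the norm of some nonzero $M_{ij}$. Then $I$ can be
partitioned into at most $(B\Omega)^C$ sets $J$, each with
$\rank\,(M_{ij})_{i,j\in J}\le1$. The constant $C$ depends only on $d$ and $e$.
\end{The}

The proof occupies the next three subsections. In them, $C$ depends only on $d$
and $e$.

\subsection{Boxes}

A nonzero algebraic integer has a norm of modulus at least one. So, each nonzero
coordinate lies in $[2^{-(e-1)B},2^B]$. For each of the $2d$ coordinates of
$(\alpha_i,\beta_i)$, record whether it vanishes and, if not, which interval
$(2^{t-1},2^t]$, $t\in\Z$, contains it. This sorts $I$ into at most
$(eB+3)^{2d}$ \emph{boxes}.

From now on, $i$ and $j$ range over one box. Since the coordinates are
nonnegative, either all $M_{ij}$ vanish, in which case the box needs no further
division, or there is a $\mu>0$ with:
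\begin{align}
\mu/4<M_{ij}\le\mu\qquad\text{for all }i,j~.
\label{eq:Box}
\end{align}
We assume the latter.

\subsection{Rank of the entrywise inverse}

Let $r\ge1$ be the rank of the matrix with entries $1/M_{ij}$. We claim that:
\begin{align}
r\le(B\Omega)^C~.
\label{eq:InverseRank}
\end{align}

The conjugates of $M_{ij}$ have modulus at most $d\,2^{2B}$, and hence at least
$2^{-CB}$. Its norm has modulus at most $2^{CB}$. Let $Q$ be the least common
multiple of these norms. Every prime power dividing $Q$ divides one of them, so
$Q\le2^{CB\Omega}$. An algebraic integer divides its norm. Thus, $Q/M_{ij}$ is an
algebraic integer whose conjugates have modulus at most $2^{B'}$, with
$B'=CB\Omega$.

Choose $r$ rows and $r$ columns on which $\Delta=\det(Q/M_{ij})$ is nonzero. Every
conjugate of the algebraic integer $\Delta$ has modulus at most $(r2^{B'})^r$.

The number $\Delta$ itself is much smaller. By Eq.~\eqref{eq:Box}:
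\begin{align*}
\frac{\mu}{M_{ij}}=\sum_{t=0}^{\infty}\Bigl(1-\frac{M_{ij}}{\mu}\Bigr)^t~,
\qquad 0\le1-\frac{M_{ij}}{\mu}\le\frac34~.
\end{align*}
Keep the terms with $t<k$, where $k=\lfloor(r/2)^{1/d}\rfloor$. Their sum is a
polynomial of degree less than $k$ in the coordinates of $\alpha_i$, with
coefficients depending on $j$. It defines a matrix of rank at most $k^d\le r/2$.
The remainder has entries at most $4(3/4)^k$.

Consequently, at least $r/2$ singular values of the $r\times r$ matrix
$(\mu/M_{ij})$ are at most $4r(3/4)^k$. All are at most $4r$. Since
$Q/\mu\le2^{B'}$:
\begin{align*}
|\Delta|\le(4r2^{B'})^r\,(3/4)^{kr/2}~.
\end{align*}
The product of the images of $\Delta$ under the $e$ embeddings of $F$ has modulus
at least one. Taking $r$th roots gives:
\begin{align*}
(4/3)^{k/2}\le4\,(r2^{B'})^e~.
\end{align*}
As $r<2(k+1)^d$, this forces $k\le CB'$, which proves
Eq.~\eqref{eq:InverseRank}.

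\subsection{Rank-one blocks}

Regard $\ell_i(\beta)=\braket{\alpha_i|\beta}$ as a linear form on
$\mathbb{C}^d$. Choose rows $i_1,\dots,i_r$ that span the row space of
$(1/M_{ij})$, and put $\Pi=\ell_{i_1}\cdots\ell_{i_r}$. For each $i$ there are
constants $c_{it}$ such that $1/\ell_i=\sum_tc_{it}/\ell_{i_t}$ at every point
$\beta_j$. Clearing denominators:
\begin{align}
\Pi=\ell_i\,R_i~,\qquad\text{where}\quad
R_i=\sum_{t=1}^r c_{it}\,\Pi/\ell_{i_t}~,
\label{eq:Divides}
\end{align}
at every $\beta_j$. These are homogeneous equations of degree $r$. Their common
solution set in $\mathbb{P}^{d-1}(\mathbb{C})$ contains all of the points
$[\beta_j]$.

The irreducible components $Y$ of this set satisfy:
\begin{align}
\sum_Y r^{\dim Y}\deg Y\le r^{d-1}~.
\label{eq:Bezout}
\end{align}
To see this, start with $\mathbb{P}^{d-1}$ and impose one equation at a time. Each
component survives, disappears, or is replaced by components of one lower
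dimension. In the last case, B\'ezout's theorem bounds their total degree by $r$
times its own. So, the sum never increases.

Assign each index $j$ to a component containing $[\beta_j]$, and fix a component
$Y$ that is used. No $\ell_i$ vanishes identically on $Y$, by
Eq.~\eqref{eq:Box}, and so neither does $\Pi$. We claim that the restrictions of
the $\ell_i$ to $Y$ take at most $(1+r^d)^d$ values up to scalar multiples.

If $Y$ is a point, there is only one value. Otherwise, pass to the normalization
of $Y$. A linear form not vanishing on $Y$ defines an effective divisor there.
Its multiplicities sum to at most $\deg Y$, since the hyperplane class pulls back
to an ample class. Hence the multiplicities of $\dv\Pi$ sum to at most
$r\deg Y\le r^d$. Equation~\eqref{eq:Divides} holds on $Y$ and gives
$\dv\ell_i\le\dv\Pi$.

Let $W$ be the space of linear forms restricted to $Y$, so that $\dim W\le d$. For
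each prime divisor $P$ and each $1\le m\le\ord_P\Pi$, consider the subspace:
\begin{align*}
W_{P,m}=\{\ell\in W:\ord_P\ell\ge m\}~.
\end{align*}
There are at most $r^d$ of these. Suppose that a nonzero $\ell$ belongs to all of
those that contain $\ell_i$. Then $\dv\ell\ge\dv\ell_i$. The function
$\ell/\ell_i$ has no poles on a normal projective variety and is constant. The
line $\mathbb{C}\ell_i$ is thus an intersection of some of the $W_{P,m}$. By
counting dimensions, at most $d$ of them are needed. This proves the claim.

Finally, divide the indices assigned to $Y$ according to the line
$\mathbb{C}\ell_i\subset W$. Within one part $J$, all $\beta_j$ lie over $Y$ and
all $\ell_i$ are proportional there. So, $(M_{ij})_{i,j\in J}$ has rank one. By
Eq.~\eqref{eq:Bezout}, a box has at most $r^{d-1}(1+r^d)^d$ parts. Together with
Eq.~\eqref{eq:InverseRank} and the count of boxes, this proves
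Theorem~\ref{the:Primes}. \qed

\section{Formulas and Their Primes}
\label{sec:Lower}

The link to entropy is easiest to see for rational HMMs. If a prime $p$ divides no
denominator of the model, the coefficient of $[p]$ in $-\widehat H(\ell)$ is:
\begin{align*}
\sum_{|w|=\ell}\Pr(w)\,\ord_p\Pr(w)~.
\end{align*}
No term is negative. Thus, if $p$ divides the numerator of even one nonzero word
probability, it must occur in some argument $y_i$ of any formal formula.

For real parameters, we first move the constants to algebraic values. The
following lemma, proved in App.~\ref{app:Special}, controls the cost.

\begin{Lem}
\label{lem:Special}
Let $P_1,\dots,P_m$ be integer polynomials of degree at most $t$ that do not
vanish at $\theta$, where $m,t\ge1$. There are a number field $F\subset\R$ of
degree at most $C$, a ring homomorphism $\psi:\Z[\theta]\to F$, and an integer
$D\ge1$ such that:
\begin{enumerate}
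\item[(a)] Each $\psi(\theta_i)$ has the same sign as $\theta_i$.
\item[(b)] Each $\psi(P_j(\theta))$ is nonzero.
\item[(c)] Each $D\psi(\theta_i)$ is an algebraic integer. Its conjugates, and $D$
itself, have modulus at most $(2mt)^C$.
\end{enumerate}
Here $C$ depends only on $\theta$.
\end{Lem}

\begin{Prop}
\label{prop:Formula}
For all $L\ge1$, $\kappa(L)\le\bigl(2L+\FPhi(2L)\bigr)^C$.
\end{Prop}

\begin{proof}
Take a formal formula up to length $2L$ of size $s=\FPhi(2L)$. Write its arguments
as $y_i=U_i(\theta)/V_i(\theta)$, with weights $s_i$ summing to $s$. Apply
Lemma~\ref{lem:Special} to the polynomials that express:
\begin{itemize}
\item all $U_i(\theta)$ and $V_i(\theta)$;
\item all nonzero $\Pr(w)$ with $|w|\le2L$; and
\item all nonzero differences between the two sides of Eq.~\eqref{eq:Minor}, for
words of length at most $L$.
\end{itemize}
There are at most $2s+2^{CL}$ of them, with degrees at most $s+CL$. So, the bound
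in part (c) is at most $2^b$, with $b=C(L+s)$.

The numbers $D^{s_i}\psi(U_i(\theta))$ and $D^{s_i}\psi(V_i(\theta))$ are nonzero
algebraic integers. Their conjugates have modulus at most $2^{(b+1)s_i}$. Call a
rational prime \emph{exceptional} if it divides $D$ or the norm of one of these
numbers. A nonzero integer $z$ has at most $\log_2|z|$ prime factors. The number
of exceptional primes is therefore at most:
\begin{align*}
\Omega=Cb\,(s+1)~.
\end{align*}

Let $\mathfrak p$ be a prime ideal of $F$ above a prime that is not exceptional.
Let $\Gamma$ be generated by the $y_i$ and the nonzero $\Pr(w)$ with $|w|\le2L$.
The map $\psi$ extends to the fractions whose denominators it does not annihilate,
and it sends $\Gamma$ into $F^\times$. Hence $y\mapsto\ord_{\mathfrak p}\psi(y)$ is
a homomorphism from $\Gamma$ to $\Z$. It defines a $K$-linear functional on
$K\otimes_\Z\Gamma$ that vanishes on every $[y_i]$.

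For $\ell\le2L$, the element $\widehat H(\ell)=\sum_{j\le\ell}\widehat h(j)$ lies
in the span of the $[y_i]$. Applying the functional gives:
\begin{align*}
\sum_{|w|=\ell}\Pr(w)\,\ord_{\mathfrak p}\psi\bigl(\Pr(w)\bigr)=0~.
\end{align*}
Each order is nonnegative, because $D^{\ell+1}\psi(\Pr(w))$ is an algebraic integer
and $\mathfrak p$ does not divide $D$. Each coefficient $\Pr(w)$ is positive. So,
all of the orders vanish.

Now let $I$ be the set of pairs $(u,v)$ of words of length at most $L$, and put:
\begin{align*}
\alpha_{(u,v)}=D^{L+1}\,\psi\bigl(\bra{\pi}T^{(u)}\bigr)
\quad\text{and}\quad
\beta_{(u,v)}=D^{L}\,\psi\bigl(T^{(v)}\ket{\one}\bigr)~.
\end{align*}
By parts (a) and (c), their coordinates are nonnegative algebraic integers with
conjugates of modulus at most $2^B$, where $B=CbL$. Their inner products are:
\begin{align*}
M_{(u,v),(u',v')}=D^{2L+1}\,\psi\bigl(\Pr(uv')\bigr)~.
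\end{align*}
We have just shown that only exceptional primes divide the norms of the nonzero
ones.

Theorem~\ref{the:Primes} partitions $I$ into at most $(B\Omega)^C\le(2L+s)^C$
sets. For two pairs in the same set, $\psi$ annihilates the difference between
the two sides of Eq.~\eqref{eq:Minor}. By the choice of $\psi$, that difference
was already zero. The partition is therefore an admissible coloring.
\end{proof}

Combining Props.~\ref{prop:Factor} and~\ref{prop:Formula}, we obtain:
\begin{align*}
N(L)\le\bigl(2L+\FPhi(6d^4L)\bigr)^C\qquad(L\ge1)~.
\end{align*}
Take $C\ge6d^4$ and replace $L$ by $\lfloor L/C\rfloor$. This gives the lower bound
in Eq.~\eqref{eq:Main} for $L\ge C$. For $L<C$ that bound is negative. The proof of
Theorem~\ref{the:Main} is complete. \qed

\section{Examples}
\label{sec:Examples}

Theorem~\ref{the:Main} turns a question about all formulas into a count of states.
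We carry out the count in three regimes. The results are stated for $\FPhi$, where
they hold for all real parameters. They hold equally for $\Phi$ in cases (i) and
(ii).

\subsection{Unifilar processes}

An HMM is unifilar if each row of each $T^{(x)}$ has at most one nonzero entry.
The same is then true of $T^{(w)}$, and that entry is a monomial of degree $|w|$ in
at most $d|\Abet|$ transition probabilities. Hence:
\begin{align*}
N(L)\le\bigl(1+d\,(L+1)^{d|\Abet|}\bigr)^d~.
\end{align*}
Every process generated by a finite $\epsilon$-machine thus has formulas of
polynomial size.

This includes processes with infinite MSPs. Consider the Random--Random--XOR
Process of Ref.~\cite{RC2}, but let each random bit equal $1$ with probability
$p=1-q\in(0,1)$. Averaging over the three phases gives, for $n\ge1$:
\begin{align*}
\Pr\bigl((011)^n\bigr)=\tfrac13\bigl[(1+p)(pq)^n+(p^2+q^2)\,p^{2n}\bigr]~.
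\end{align*}
If $p\ne1/2$, the ratios of consecutive terms are all different. So, the $36$
causal states of the unbiased process are replaced by infinitely many, while the
formula size stays polynomial.

\subsection{Noisy processes}

Measurement noise has a much larger effect. Recall that a nonnegative matrix is
primitive if one of its powers has only positive entries.

\begin{Prop}
\label{prop:Generic}
Suppose that every $T^{(x)}$ is primitive and invertible, and that the process is
not independent and identically distributed (IID). Then there is a $c>0$ with
$\FPhi(L)\ge2^{cL}$ for all large $L$.
\end{Prop}

\begin{proof}
Divide the space of rows by those that annihilate every $T^{(w)}\ket{\one}$. Let
$\Sigma$ be the image of the probability simplex in this quotient. Its points
correspond to distinct distributions over futures. Each $T^{(x)}$ acts invertibly
on the quotient and has no zero row. So, conditioning on $x$ defines an injective
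map $\phi_x:\Sigma\to\Sigma$. By the Perron--Frobenius theorem, the sets
$\phi_x^m(\Sigma)$ shrink to a fixed point $\xi_x$ as $m\to\infty$.

Suppose that all $\xi_x$ equal one point $\xi$. Conditioning on a symbol leaves
$\xi$ unchanged, so it is an IID law and $\xi T=\xi$. Since $T$ is primitive,
$\xi=\lim_m\xi T^m$ is the image of $\pi$. The process would then be IID.

Hence $\xi_x\ne\xi_{x'}$ for some $x$ and $x'$. Choose $m$ so that
$\phi_x^m(\Sigma)$ and $\phi_{x'}^m(\Sigma)$ are disjoint. Consider the $2^j$ words
made of $j$ blocks, each equal to $x^m$ or $(x')^m$. The final causal state
determines the last block. By injectivity it determines the state before that
block, and so the whole word. Thus $N(mj)\ge2^j$, and Theorem~\ref{the:Main}
applies.
\end{proof}

For $d\ge2$ and $|\Abet|\ge2$, these hypotheses hold for all HMMs with positive
entries outside a proper algebraic subset.

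A standard instance is the symmetric binary Markov chain with flip probability $p$,
observed through a channel that changes each bit with probability $\varepsilon$.
If $p$ and $\varepsilon$ lie in $(0,1/2)$, both labeled matrices are positive and
invertible. The process is not IID, since:
\begin{align*}
\Pr(00)-\Pr(0)^2=\tfrac14(1-2p)(1-2\varepsilon)^2~.
\end{align*}

Another is the Even Process, which has a four-state MSP and so a formula of bounded
size \cite{CER,RC2}. Observed through the same channel, it has the matrices:
\begin{align*}
T^{(0)}=\begin{bmatrix}(1-\varepsilon)(1-p)&\varepsilon p\\
\varepsilon&0\end{bmatrix}
\quad\text{and}\quad
T^{(1)}=\begin{bmatrix}\varepsilon(1-p)&(1-\varepsilon)p\\
1-\varepsilon&0\end{bmatrix}~.
\end{align*}
Both are primitive and invertible for $0<p<1$ and $0<\varepsilon<1/2$. The channel
matrix is invertible, so an IID output would require an IID input. But the Even
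Process uses both symbols and forbids $010$. Any such amount of noise therefore
changes the formula size from bounded to exponential.

\subsection{Intermediate growth}

Sizes between these extremes also occur. Choose once, with equal probability,
between a fair coin and the Simple Nonunifilar Source:
\begin{align*}
T^{(0)}=\frac12\begin{bmatrix}1&1\\0&1\end{bmatrix}~,\qquad
T^{(1)}=\frac12\begin{bmatrix}0&0\\1&0\end{bmatrix}~.
\end{align*}
The result is a stationary, nonergodic, three-state HMM with rational entries.

After a $1$, the block $0^n1$ has probability $n2^{-n-1}$ under the source and
$2^{-n-1}$ under the coin. So, the causal state of an allowed word:
\begin{align*}
0^a\,1\,0^{n_1}1\cdots0^{n_k}1\,0^b
\end{align*}
is determined by $a$, $b$, and the product $n_1\cdots n_k$. When $a=b=0$, different
products give different posterior odds. They then give different causal states,
since the source never emits $11$.

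Let $\mathcal P(L)$ count the multisets of primes with sum at most $L$. The prime
factors of a positive integer, with multiplicity, sum to at most that integer.
This bounds the number of nonzero products by $\mathcal P(L)$. In the other
direction, we may take the $n_i$ to be prime. Allowing for a zero product and for
words with no $1$:
\begin{align*}
\mathcal P\bigl((L-1)/2\bigr)\le N(L)\le(L+1)^2\bigl(\mathcal P(L)+2\bigr)~.
\end{align*}
Hardy and Ramanujan \cite{HR} showed that
$\ln\mathcal P(L)\sim2\pi\sqrt{L/(3\ln L)}$. Theorem~\ref{the:Main} now gives:
\begin{align*}
\ln\FPhi(L)=\Theta\bigl(\sqrt{L/\ln L}\,\bigr)~.
\end{align*}

\section{Conclusion}

The mixed-state presentation was introduced as a way to calculate. Under the
hypotheses of Theorem~\ref{the:Main}, its growth also sets the least size of any
exact logarithmic formula for entropy convergence, once equivalent states are
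merged. Formulas of polynomial size extend past finite MSPs to all processes with
polynomially many causal states, and no further. Generic HMMs need exponential
size, even though their correlation functions and their R\'enyi entropies of
integer order two or more have short expressions.

The result has definite limits. It concerns finite-length entropies and makes no
claim about the limiting entropy rate or excess entropy. It does not restrict
integrals, infinite series, nested logarithms, or numerical approximations. Size is
measured by degrees and digits, so the theorem is not a lower bound for programs
that build very large numbers by repeated squaring. Finally, we have made no
attempt to optimize the exponent $1/C$.

Two extensions seem worth pursuing. The myopic state uncertainty of
Ref.~\cite{RC2} is a difference of entropies, in which primes can cancel, and so
it needs a further idea. And the argument of \S\ref{sec:Factor} applies to any
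stationary process with a finite linear realization, including those generated by
finite quantum systems. Extending Theorem~\ref{the:Main} to them calls for a version
of Theorem~\ref{the:Primes} that does without nonnegative coordinates.

\appendix

\section{Specializing the Constants}
\label{app:Special}

Here we prove Lemma~\ref{lem:Special}. If $\theta$ is algebraic, take $F=K$, let
$\psi$ be the inclusion, and let $D$ be a fixed common denominator.

Otherwise, choose a transcendence basis $\tau=(\tau_1,\dots,\tau_k)$ of $K$ and a
primitive element $\xi$ of $K$ over $\Q(\tau)$. After multiplying $\xi$ by an
element of $\Z[\tau]$, its minimal polynomial is $R(\tau,z)$, where $R$ has integer
coefficients and is monic in $z$. Let $e$ be its degree in $z$. Then
$\Z[\tau,\xi]\cong\Z[\tau,z]/(R)$ is a free $\Z[\tau]$-module of rank $e$. Write:
\begin{align*}
\theta_i=g_i(\tau,\xi)/g_0(\tau)
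\end{align*}
with integer polynomials $g_i$, taking $g_i=0$ when $\theta_i=0$. All of these
choices depend only on $\theta$.

The root $\xi$ is simple. By the implicit function theorem, it continues to a real
root $\xi(\tau')$ of $R(\tau',z)$ for $\tau'$ in a bounded open cube $\mathcal U$
around $\tau$. Shrink $\mathcal U$ so that $g_0$ has no zero there and each nonzero
$g_i(\tau',\xi(\tau'))$ keeps its sign. For rational $\tau'\in\mathcal U$, the
substitution:
\begin{align*}
\tau\mapsto\tau'~,\qquad\xi\mapsto\xi(\tau')
\end{align*}
defines a homomorphism $\psi$ on $\Z[\tau,\xi,1/g_0(\tau)]$, which contains
$\Z[\theta]$. Its image lies in the real field $F=\Q(\xi(\tau'))$, of degree at most
$e$. This gives part (a).

For part (b), the nonzero element $\eta_j=g_0(\tau)^tP_j(\theta)$ is a form of
degree $t$ in the $g_i$. Multiplication by $\eta_j$ on $\Z[\tau,\xi]$ is therefore an
$e\times e$ matrix of polynomials in $\tau$ of degree at most $Ct$. Its determinant
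$n_j(\tau)$ is a nonzero polynomial of degree at most $Ct$. By the Cayley--Hamilton
theorem, $\eta_j$ divides $n_j(\tau)$ in $\Z[\tau,\xi]$. So, it suffices to choose
$\tau'$ at which $\prod_jn_j$ does not vanish.

That product has degree at most $Cmt$. Let $q$ be a sufficiently large fixed integer
multiple of $mt$. Then the grid $\mathcal U\cap q^{-1}\Z^k$ has more points along
each side than this degree. A nonzero polynomial cannot vanish on all of such a
grid, so the grid contains a suitable $\tau'$.

For part (c), the conjugates of $\xi(\tau')$ are roots of the monic polynomial
$R(\tau',z)$. Its coefficients are bounded on $\mathcal U$, and so the conjugates
are bounded too. The denominators of the coefficients divide a fixed power of $q$,
so a fixed power of $q$ times $\xi(\tau')$ is an algebraic integer. Hence there is a
constant $C_0$ such that every $q^{C_0}g_i(\tau',\xi(\tau'))$ is an algebraic
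integer and:
\begin{align*}
D=q^{C_0}\,|g_0(\tau')|
\end{align*}
is a positive integer. Then $D\psi(\theta_i)=\pm q^{C_0}g_i(\tau',\xi(\tau'))$.
These numbers, their conjugates, and $D$ all have modulus at most
$Cq^{C_0}\le(2mt)^C$. \qed

\end{document}
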